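# Untrusted Advice Can Beat Every Expert in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a decentralized online algorithm can gain from machine learning (ML) advice if its worst-case competitive ratio must stay finite. One agent with squared switching costs is known to gain nothing. For networks, the general consistency bound of the LADO algorithm of Li, Yang, Wierman and Ren is likewise no better than the ratio of its expert. We show that this barrier can be broken, and we determine the robustness-consistency tradeoff up to constants on tori with quadratic costs and spatial weight $c$. The best expert has competitive ratio $\Theta(\sqrt c)$, and advice equal to the offline optimum does not improve this order. Advice chosen with the safeguard in mind yields consistency $\Theta(c^{1/3})$ on rings, $\Theta(\sqrt{c/\log c})$ in two dimensions, and $\Theta(\sqrt c)$ in higher dimensions. The whole gain appears at robustness $\Theta(c)$. Finally, we show that the optimal consistency for battery management on an arbitrary graph is governed by the graph's Green's function.

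## 1 Introduction

This paper concerns the limits of learning augmentation for online convex optimization in networks. Each agent pays a node cost for missing a local target, a temporal cost for changing its action, and a spatial cost for disagreeing with its neighbors. Information takes one step to cross an edge, so coordination over a long distance must rely on old data.

Competitive policies without advice, called *experts*, are known when agents can look ahead and see several hops at once [3], or can communicate many times within a step [4]. For the model with one-step delay, Li, Yang, Wierman and Ren [1] introduced LADO, which projects each agent's ML advice onto a robust action set. Its cost is at most $1+\lambda$ times that of a given expert. They also proposed *projection-aware* training, in which the ML model minimizes the cost incurred after projection.

The general consistency bound for LADO is never below the expert's own competitive ratio. Section 5.3 of [1] explains this by a result of Rutten et al. [2]: for one agent with squared switching costs, finite robustness rules out consistency better than the best expert's ratio. That result leaves open whether advice can reduce the additional loss caused by decentralization. It also does not say how much projection-aware training can be worth in a network.

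**Contributions.** We answer both questions with matching upper and lower bounds. The table gives the optimal orders, where $c$ is the spatial weight, $R$ is the permitted robustness, and $C$ is a constant. The columns with advice assume $R\ge C\sqrt c$.

| Network | Best expert | Offline-optimal advice, $R<\infty$ | Projection-aware advice, $R\le c/C$ | Projection-aware advice, $Cc\le R<\infty$ |
|---|---|---|---|---|
| Ring | $\sqrt c$ | $\sqrt c$ | $\sqrt c$ | $c^{1/3}$ |
| Two-dimensional torus | $\sqrt c$ | $\sqrt c$ | $\sqrt c$ | $\sqrt{c/\log c}$ |
| Higher-dimensional torus | $\sqrt c$ | $\sqrt c$ | $\sqrt c$ | $\sqrt c$ |

First, a finitely robust algorithm can beat every expert by a polynomial factor. Our algorithm does so by projecting advice separately at each spatial scale, with guarantees independent of the horizon and the network size.

Second, the offline optimum is the wrong thing to predict on these networks. No safeguard can obtain this gain from it.

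Third, the gain is unbounded exactly in dimensions one and two, where random walk is recurrent. All lower bounds hold for arbitrary policies with unlimited computation and message size.

We also analyze the battery model of [1] on every graph. On a long chain with expensive grid power and no carry-over between steps, the optimal consistency is the square root of the best expert's ratio, up to an additive one.

## 2 Problem Formulation

Until Section 6, the network $(\mathcal V,\mathcal E)$ is the torus $\mathbb Z_N^m$, with $V=N^m$ agents. An instance is an array of real targets $y=(y_t^v)$, $1\le t\le T$. Starting from $x_0=0$, the agents choose real actions and pay

$$
cost(x,y)=\sum_{t=1}^T\Big[\sum_{v}(x_t^v-y_t^v)^2+\sum_v(x_t^v-x_{t-1}^v)^2+c\sum_{(v,u)\in\mathcal E}(x_t^v-x_t^u)^2\Big].
$$

This is the server provisioning example of [1, Section 2.2] with quadratic node costs and equal environmental prices. It satisfies all the assumptions of [1].

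Let $\partial$ and $\nabla$ denote temporal and spatial differences, and let $L=\nabla^\top\nabla$ be the graph Laplacian. Put

$$
Q(z)=\|\partial z\|^2+c\|\nabla z\|^2,\qquad H=I+\partial^\top\partial+cL,\qquad \|z\|_H^2=\|z\|^2+Q(z).
$$

The offline optimum is $x^*=H^{-1}y$. Writing $OPT(y)$ for its cost, we have

$$
cost(x,y)=OPT(y)+\|x-x^*\|_H^2. \tag{1}
$$

Constants hidden by $\lesssim,\gtrsim,\asymp$ depend only on $m$. We assume that $c$ exceeds a constant depending on $m$ and that $N,T\ge\sqrt c$. The latter assumption is used only for lower bounds.

### 2.1 Local Information Availability

At step $t$, agent $v$ receives $y_t^v$, advice $a_t^v$, and everything its neighbors knew at step $t-1$. Thus $x_t^v$ may be any function of the targets and advice in the *cone*

$$
\{(u,t'):\ t'\le t-\mathrm{dist}(u,v)\}.
$$

The delay is that of [1], but we allow arbitrary messages and any format for the advice. Our algorithms on tori use messages, while the one in Section 6 does not.

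### 2.2 Performance Metrics

**Definition 2.1.** Let $\pi(y,a)$ be the actions of a policy $\pi$. The policy is

- *$R$-robust* if $cost(\pi(y,a),y)\le R\cdot OPT(y)$ for all $y$ and $a$;
- *$\kappa$-consistent with offline-optimal advice* if $cost(\pi(y,x^*),y)\le\kappa\cdot OPT(y)$ for all $y$;
- *$\kappa$-consistent with aware advice* if for every $y$ there is an $a$ with $cost(\pi(y,a),y)\le\kappa\cdot OPT(y)$.

An expert is a policy that ignores the advice.

The first two notions are those of [1]. The third is the trusted ratio of Angelopoulos et al. [6]. The two forms of consistency correspond to the two training objectives in [1, Appendix B]. On a perfectly predictable instance, standalone training outputs $x^*$, whereas projection-aware training outputs the advice that is best for $\pi$.

We state lower bounds for deterministic policies. They extend to expected costs of randomized policies whose advice is independent of their random bits. Indeed, replacing each action by its mean preserves the cones and, by convexity, does not increase the cost.

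## 3 Delayed Averaging: Experts and Offline-Optimal Advice

We begin with a linear expert and show that offline-optimal advice cannot improve its order.

### 3.1 Algorithm Design

Let $B_r=\{-r,\dots,r\}^m$. Define a box average and a delay by

$$
(M_rz)_t^v=|B_r|^{-1}\sum_{j\in B_r}z_t^{v-j},\qquad (Dz)_t=z_{t-1},
$$

where arrays vanish for $t\le0$. For an integer $r\ge1$, set

$$
P_r=M_r^2\,(2D^{2mr}-D^{4mr}).
$$

This operator extrapolates linearly from two old spatial averages. Since $M_r^2$ reaches graph distance at most $2mr$, the value $(P_rz)_t^v$ depends only on the cone of $(v,t)$. The same holds for compositions of these operators.

### 3.2 Performance Analysis

**Theorem 3.1.** *The expert $x=P_r^2y$ has competitive ratio $O(r^2+c/r^2)$. This is $O(\sqrt c)$ for $r=\lceil c^{1/4}\rceil$.*

The term $r^2$ pays for stale information, and $c/r^2$ pays for disagreement between neighbors. The proof is in Appendix A.1.

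Our lower bounds use the network form of the observation behind the impossibility result of [2].

**Lemma 3.2.** *If a policy has finite robustness and all targets in the cone of $(v,t)$ are zero, then $x_t^v=0$ for every advice array.*

*Proof.* Run the policy with the same advice on $y=0$. The optimal cost is zero, so every action is zero. Agent $v$ cannot distinguish the two runs at step $t$. ∎

**Theorem 3.3.** *A finitely robust policy that is $\kappa$-consistent with offline-optimal advice has $\kappa\gtrsim\sqrt c$. In particular, every expert has competitive ratio $\Omega(\sqrt c)$.*

The proof, in Appendix B.1, makes the targets vanish on thin slabs while leaving both the targets and the offline optimum unchanged a short distance away. Agents inside the slabs must play zero, and the advice gives the distant agents no warning.

## 4 Multiscale Projection

### 4.1 Algorithm Design

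The consistency we aim for is

$$
\kappa_m=\begin{cases}c^{1/3},&m=1,\\ \sqrt{c/\log c},&m=2,\\ \sqrt c,&m\ge3.\end{cases}
$$

Let $r_k=2^k\lceil\sqrt{\kappa_m}\,\rceil$, and let $K$ be the first index with $r_K\ge\sqrt c$. For $0\le k<K$, put

$$
\Delta_k=P_{r_k}-P_{r_{k+1}},\qquad S_k=P_{r_k}+P_{r_{k+1}}.
$$

These operators commute, so

$$
P_{r_K}^2+\sum_{k<K}S_k\Delta_k=P_{r_0}^2. \tag{2}
$$

Thus a fast expert equals a slow expert plus one correction per scale. We let the advice decide locally how much of each correction to apply.

**Algorithm 1 (Multiscale Projection, MSP).** At step $t$, agent $v$ does the following.

1. Receive $K=O(\log c)$ numbers $(a_k)_t^v$ as advice.
2. For each $k$, project $(a_k)_t^v$ onto the interval with endpoints $0$ and $(\Delta_ky)_t^v$. Call the result $(q_k)_t^v$.
3. Play the $(v,t)$ entry of
$$
x=P_{r_K}^2y+\sum_{k<K}S_kq_k. \tag{3}
$$

Smoothing after projection limits the spatial cost that bad advice can cause.

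### 4.2 Designing Projection-Aware Advice

By (2), the corrections $\Delta_kx^*$ would nearly reproduce the offline optimum, but they may lie outside the permitted intervals. Projecting them entry by entry can create expensive jumps between neighbors. The next two lemmas move them into the intervals smoothly. Arrays here are finitely supported on $\mathbb Z\times\mathcal V$, and norms sum over all times.

**Lemma 4.1.** *Suppose $|g-h|\le\Psi$ entrywise. There is an array $q$, entrywise between $0$ and $h$, such that*

$$
\|q-g\|_H^2\le\|\Psi\|_H^2+Q(g).
$$

*This holds whenever $Q$ is a nonnegative combination of squared entries and squared differences of entries.*

*Proof.* Put $z=\max\{-\Psi,\min\{g,\Psi\}\}$ and $q=g-z$. Where $|g|\le\Psi$, we have $q=0$. Where $g>\Psi$, we have $0<q=g-\Psi\le h$. The remaining case is symmetric.

Clearly $|z|\le\Psi$. Maxima and minima are 1-Lipschitz in the supremum norm, so any two entries $i,j$ satisfy

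$$
(z_i-z_j)^2\le(g_i-g_j)^2+(\Psi_i-\Psi_j)^2.
$$

Summing with the weights in $Q$ proves the bound. ∎

For $1\le r\le2\sqrt c$, define

$$
\Gamma(r)=\begin{cases}\sqrt c/r,&m=1,\\ c/\big(r^2\log(8\sqrt c/r)\big),&m=2,\\ c/r^2,&m\ge3.\end{cases}
$$

We have $\Gamma(r)\gtrsim1$. Also, $\Gamma(2r)\le\Gamma(r)/2$ when $r\le\sqrt c$.

**Lemma 4.2.** *For every array $\eta$ and integer $1\le r\le2\sqrt c$, there is an array $\Psi\ge|P_r\eta|$ with $\|\Psi\|_H^2\lesssim\Gamma(r)\|\eta\|^2$.*

The proof is in Appendix A.2. An expert must pay for $P_r\eta$ itself, which can cost $(c/r^2)\|\eta\|^2$. With aware advice, it suffices to pay for a function lying above $|P_r\eta|$. In dimensions one and two, a slowly decaying function is much cheaper.

## 5 Performance Bounds

### 5.1 Upper Bounds

**Theorem 5.1.** *For every instance $y$ there is advice $a^\circ$ such that, for every advice $a$,*

$$
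cost(\mathrm{MSP}(y,a),y)\lesssim\min\Big\{c\cdot OPT(y),\ \ \kappa_m\,OPT(y)+c\sum_{k<K}r_k^{-2}\|a_k-a_k^\circ\|^2\Big\}.
$$

*In particular, MSP is $O(c)$-robust and $O(\kappa_m)$-consistent with aware advice.*

The second term shows that the guarantee tolerates errors in the advice. The same consistency is also available in LADO's format, with one suggested action per agent and step.

**Corollary 5.2.** *There are locally computable intervals such that projecting suggested actions onto them is $O(c^2)$-robust and $O(\kappa_m)$-consistent with aware advice.*

Both results are proved in Appendix A.3. Their robustness and consistency bounds extend to vector actions and all nonnegative $\beta$-strongly convex, $\ell_f$-smooth node costs, with constants also depending on $\beta$ and $\ell_f$. Such a cost exceeds its minimum by between $\frac\beta2\|x-y\|^2$ and $\frac{\ell_f}2\|x-y\|^2$, where $y$ is its minimizer. It therefore suffices to run the algorithm coordinatewise on the minimizers.

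### 5.2 Lower Bounds

**Theorem 5.3.** *Let a policy be $R$-robust for some finite $R$, and $\kappa$-consistent with aware advice. Then*

$$
\text{(a)}\quad \frac{\kappa}{\sqrt c}+\frac Rc\gtrsim1,\qquad\qquad\text{(b)}\quad\kappa\gtrsim\kappa_m.
$$

The proofs are in Appendices B.2 and B.3. For (a), we give different regions the good advice for two different instances. For (b), we set the targets to zero on sparse boxes. The offline optimum can ignore a box at a cost proportional to its volume. A robust policy must bring its actions down to zero there, at a cost proportional to the box's capacity.

### 5.3 Robustness and Consistency

Theorems 3.1, 3.3, 5.1 and 5.3 together give the tradeoff.

**Corollary 5.4.** *There is a constant $C=C(m)$ such that the best consistency of an $R$-robust policy with aware advice is*

$$
\Theta(\sqrt c)\quad\text{if } C\sqrt c\le R\le c/C,\qquad\qquad \Theta(\kappa_m)\quad\text{if } Cc\le R<\infty.
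$$

*With offline-optimal advice, it is $\Theta(\sqrt c)$ for every finite $R\ge C\sqrt c$. No policy has robustness below $\sqrt c/C$.*

The threshold is the square of the best expert's ratio. Consequently, a policy that is $\lambda$-competitive against an order-optimal expert, in the sense of [1], needs $\lambda=\Omega(\sqrt c)$ to achieve consistency $o(\sqrt c)$.

## 6 Case Study: Decentralized Battery Management

We now consider the battery model of [1] on any graph with at least one edge. Take a common nominal charge and unit charging efficiency. The deviation from nominal charge follows

$$
x_t^v=Ax_{t-1}^v+\zeta_t^v+w_t^v,\qquad x_0=0.
$$

Agent $v$ chooses its grid usage $\zeta_t^v$ after seeing the disturbance $w_t^v$. The cost is $\|x\|^2+b\|\zeta\|^2+c\|\nabla x\|^2$, with arbitrary $b,c>0$ and $T\ge1$.

Let $y_t=Ay_{t-1}+w_t$, with $y_0=0$, be the uncontrolled trajectory. Put $\epsilon=1/b$ and $s=c/b$. For $A=0$, the cost divided by $b$ is

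$$
\|x-y\|^2+\epsilon\|x\|^2+s\|\nabla x\|^2. \tag{4}
$$

For $0<A<1$, we have $\zeta=(I-AD)(x-y)$, so $\|\zeta\|$ lies between $(1-A)\|x-y\|$ and $(1+A)\|x-y\|$. Competitive ratios, robustness and aware consistency therefore differ from those for (4) by a factor of at most $(1+A)^2/(1-A)^2$.

**Theorem 6.1.** *For the cost (4), let $G=(I+sL)^{-1}$ and $C_s=\max_v1/G_{vv}$.*

*(a) Projecting suggested actions onto the intervals between $0$ and $y_t^v$ is $(1+b)(1+\epsilon+s\|L\|)$-robust and $(1+(1+\epsilon)C_s)$-consistent with aware advice.*

*(b) Fix the graph and $s$, and let $b\to\infty$. Every finitely robust policy has aware consistency at least $C_s-o(1)$. The best expert's competitive ratio tends to $1+s\|L\|$.*

The proof is in Appendix C. In this limit, the best expert's ratio is the reciprocal of the smallest *eigenvalue* of $G$. The optimal consistency is, within an additive one, the reciprocal of its smallest *diagonal entry*.

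**Impact of network topologies.** For the three topologies compared in [1], the values are as follows.

| Graph | Best expert | $C_s$ |
|---|---|---|
| Complete graph or star | $1+sV$ | $(1+sV)/(1+s)$ |
| Chain, as $V\to\infty$ | $1+4s$ | $\sqrt{1+4s}$ |

**Two batteries.** On a single edge with $A=0$, even offline-optimal advice breaks the barrier. The value $x_t^{*,v}$ is a known linear combination of the two current targets with nonzero coefficients. Each agent can therefore recover the other's target, compute the advice of part (a), and project it. This policy is finitely robust. Since $C_s<2$, its consistency in the exact sense of [1] is below $3+2\epsilon$. The best expert's ratio tends to $1+2s$, which can be arbitrarily large.

## 7 Related Work

**Smoothed online convex optimization.** Goel et al. [5] found the optimal competitive ratio for one agent with squared switching costs. Lin et al. [3] introduced the networked problem and bounded the ratio in terms of lookahead and observation radius. Bhuyan et al. [4] asymptotically recover the single-agent ratio under quadratic spatial costs by communicating repeatedly within each step. The order $\sqrt c$ in Section 3 is thus a price of delay. Competitive analysis of distributed information is much older; see Deng and Papadimitriou [11].

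**Learning-augmented algorithms.** Robustness and consistency come from [7]. Nontrivial tradeoffs are known for norm switching costs [2, 8], in contrast to squared ones [2]. Training through the downstream algorithm appears in [1, 9], and arbitrary untrusted advice in [6]. Coester et al. [10] study dual predictions as an alternative to predicting actions. Our separation between two kinds of advice holds against every decentralized safeguard.

**Dimension and capacity.** Bamieh et al. [12] found a similar division into dimensions one, two and higher for the coherence of noisy consensus networks, without advice or competitive analysis. Our analytic tools are classical. The multiscale estimates are of Littlewood–Paley type [13], while truncation, capacity and the logarithmic cutoff come from potential theory [14, 15].

## 8 Concluding Remarks

Untrusted advice can reduce the cost of decentralization, even though it cannot improve the corresponding single-agent ratio. On tori, we determined the size of this gain and the robustness it requires, and showed that predicting the offline optimum does not deliver it.

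Our results concern strong quadratic coupling and the best possible advice. They do not address how to learn that advice, or the moderate weights used in the experiments of [1]. The leading constants and the shape of the tradeoff within the window $R\asymp c$ remain open.

## Appendix A: Proofs of the Upper Bounds

Extend $y$ and $x^*$ to all integer times by the rule $z_{2T+1-t}=z_t$ for $1\le t\le T$, and by zero outside $[1,2T]$. In this appendix, norms and $Q$ sum over all times. With $\eta=y-x^*$,

$$
\|\eta\|^2+Q(x^*)=2\,OPT. \tag{5}
$$

Our operators are causal, so the extension does not affect actions on $[1,T]$. By (1), an array $x$ that vanishes for $t\le0$ costs at most $OPT+\|x-x^*\|_H^2$ on $[1,T]$.

We use the Fourier transform with temporal frequency $\omega\in[-\pi,\pi]$ and spatial frequency $\xi\in(2\pi/N)\mathbb Z^m\cap(-\pi,\pi]^m$. Put $\sigma^2=\omega^2+|\xi|^2$. The symbol of $Q$ is comparable to $\omega^2+c|\xi|^2$, and that of $\|\cdot\|_H^2$ to $1+c|\xi|^2$. An operator with bounded symbol is bounded with respect to both forms.

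The symbols of $M_r$ and $P_r$ are

$$
\widehat M_r=\prod_{i=1}^m\frac{\sin((2r+1)\xi_i/2)}{(2r+1)\sin(\xi_i/2)},\qquad
\widehat P_r=\widehat M_r^2\big(1-(1-e^{-2\mathrm imr\omega})^2\big).
$$

Each factor of $\widehat M_r$ has modulus at most one. The factor with the largest $|\xi_i|$ is $O(1/(r|\xi|))$. Moreover, $1-\widehat M_r$ is the mean of $1-\cos\langle j,\xi\rangle$ over $j\in B_r$, so it is $O(r^2|\xi|^2)$. Hence

$$
|\widehat P_r|\lesssim\min\{1,(r|\xi|)^{-2}\},\qquad |1-\widehat P_r|\lesssim\min\{1,r^2\sigma^2\}. \tag{6}
$$

### A.1 Proof of Theorem 3.1

By (6), we have $(1+c|\xi|^2)|\widehat P_r|^4\lesssim1+c/r^2$ and $|1-\widehat P_r^2|\lesssim\min\{1,r\sigma\}$. The second estimate gives

$$
\|(I-P_r^2)x^*\|^2\lesssim r^2Q(x^*),\qquad Q((I-P_r^2)x^*)\lesssim Q(x^*).
$$

Using (5), we obtain

$$
\|P_r^2\eta\|_H^2\lesssim(1+c/r^2)\,OPT,\qquad \|(I-P_r^2)x^*\|_H^2\lesssim r^2\,OPT. \tag{7}
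$$

The theorem follows from $P_r^2y-x^*=P_r^2\eta-(I-P_r^2)x^*$. ∎

### A.2 Proof of Lemma 4.2

We first construct a finitely supported $\psi:\mathbb Z^m\to[0,1]$ that equals one on $B_{2r}$ and satisfies

$$
\|\psi\|^2+c\|\nabla\psi\|^2\lesssim r^m\Gamma(r). \tag{8}
$$

Write $|j|$ for the supremum norm, and put $h=8\sqrt c\ge4r$.

- For $m=1$, take $\psi(j)=\min\{1,(2-2|j|/h)^+\}$. The left side of (8) is $O(h+c/h)=O(\sqrt c)$.
- For $m\ge3$, take $\psi(j)=\min\{1,(2-|j|/(2r))^+\}$. The left side is $O(r^m+cr^{m-2})=O(cr^{m-2})$.
- For $m=2$, put $\Lambda=\log(h/(2r))\ge\log2$. Take $\psi(j)=\min\{1,\log^+(h/|j|)/\Lambda\}$, with $\psi(0)=1$. The shell $|j|=n$ has $8n$ points, so
$$
\|\psi\|^2\le1+\frac8\Lambda\sum_{1\le n\le h}n\log\frac hn\lesssim\frac c\Lambda,\qquad
\|\nabla\psi\|^2\lesssim\sum_{2r\le n\le h}\frac n{(n\Lambda)^2}\lesssim\frac1\Lambda.
$$
Since $\Lambda\asymp\log(8\sqrt c/r)$, this gives (8).

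Now define

$$
\Phi_t^v=\Big(r^{-m}\sum_{j\in\mathbb Z^m}\psi(j)^2(\eta_t^{v-j})^2\Big)^{1/2}.
$$

The kernel of $M_r^2$ on $\mathbb Z^m$ is a probability vector supported on $B_{2r}$, with entries at most $r^{-m}$. Jensen's inequality gives $|M_r^2\eta|\le\Phi$.

For a coordinate vector $\mathbf e_i$, the reverse triangle inequality gives

$$
(\Phi_t^{v+\mathbf e_i}-\Phi_t^v)^2\le r^{-m}\sum_j(\psi(j+\mathbf e_i)-\psi(j))^2(\eta_t^{v-j})^2.
$$

Thus $\|\nabla\Phi\|^2\le r^{-m}\|\nabla\psi\|^2\|\eta\|^2$. We also have $\|\Phi\|^2=r^{-m}\|\psi\|^2\|\eta\|^2$ and $\|\partial\Phi\|\le2\|\Phi\|$. By (8), $\|\Phi\|_H^2\lesssim\Gamma(r)\|\eta\|^2$. The array $\Psi=(2D^{2mr}+D^{4mr})\Phi$ has the required properties. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

**Two estimates.** The radii double, and $r_k<\sqrt c$ for $k<K$. Summing geometric series with (6) gives

$$
\sum_{k<K}r_k^2|\widehat S_k|^2\lesssim\sum_{k<K}\min\{r_k^2,r_k^{-2}|\xi|^{-4}\}\lesssim\min\{c,|\xi|^{-2}\}.
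$$

Multiplying by $1+c|\xi|^2$ leaves a quantity that is $O(c)$. Cauchy–Schwarz at each frequency therefore shows that any arrays $z_k$ satisfy

$$
\Big\|\sum_{k<K}S_kz_k\Big\|_H^2\lesssim c\sum_{k<K}r_k^{-2}\|z_k\|^2. \tag{9}
$$

Similarly,

$$
\sum_{k<K}r_k^{-2}|\widehat\Delta_k|^2\lesssim\sum_{k<K}\min\{r_k^{-2},r_k^2\sigma^4\}\lesssim\sigma^2.
$$

Since $y=x^*+\eta$ and $\sigma\lesssim1$, it follows that

$$
\sum_{k<K}r_k^{-2}\|\Delta_ky\|^2\lesssim Q(x^*)+\|\eta\|^2=2\,OPT. \tag{10}
$$

**Robustness.** Extend the algorithm's $q_k$ by zero outside $[1,T]$. Then $|q_k|\le|\Delta_ky|$ everywhere, so (9) and (10) give $\|\sum_kS_kq_k\|_H^2\lesssim c\cdot OPT$. Since $\sqrt c\le r_K<2\sqrt c$, equation (7) gives $\|P_{r_K}^2y-x^*\|_H^2\lesssim c\cdot OPT$. Together with (3), these prove robustness $O(c)$.

**Consistency.** We have

$$
|\Delta_kx^*-\Delta_ky|\le|P_{r_k}\eta|+|P_{r_{k+1}}\eta|.
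$$

Apply Lemma 4.2 to both terms on the right and add the resulting arrays. Then apply Lemma 4.1 with $g=\Delta_kx^*$ and $h=\Delta_ky$. This produces $q_k^\circ$, entrywise between $0$ and $\Delta_ky$, with

$$
\|q_k^\circ-\Delta_kx^*\|_H^2\lesssim\Gamma(r_k)\|\eta\|^2+Q(\Delta_kx^*)\lesssim\Gamma(r_k)\,OPT.
$$

The array $q_k^\circ$ vanishes for $t\le0$, because $\Delta_ky$ does. Let $a_k^\circ$ be its restriction to $[1,T]$. MSP leaves this advice unchanged, so it plays the restriction of the array $x^\circ$ given by (3) with $q_k=q_k^\circ$. By (2),

$$
x^\circ-x^*=P_{r_K}^2\eta-(I-P_{r_0}^2)x^*+\sum_{k<K}S_k(q_k^\circ-\Delta_kx^*).
$$

Using (7), the boundedness of $S_k$, and $\Gamma(r_k)\le2^{-k}\Gamma(r_0)$, we get

$$
\|x^\circ-x^*\|_H\lesssim\Big(r_0+\sum_{k<K}\sqrt{\Gamma(r_k)}\Big)\sqrt{OPT}\lesssim\big(r_0+\sqrt{\Gamma(r_0)}\big)\sqrt{OPT}.
$$

In every dimension, $r_0^2\asymp\Gamma(r_0)\asymp\kappa_m$. This proves consistency $O(\kappa_m)$.

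**Inexact advice.** For general $a$, extend $q_k$ by $q_k^\circ$ outside $[1,T]$. Projection is nonexpansive, so $\|q_k-q_k^\circ\|\le\|a_k-a_k^\circ\|$. Applying (9) to $q_k-q_k^\circ$ gives the error term in Theorem 5.1. ∎

**Corollary 5.2.** Let $|S_k|$ be the operator whose kernel is the absolute value of that of $S_k$. Use intervals with centers $P_{r_K}^2y$ and radii

$$
\varrho=\sum_{k<K}|S_k|\,|\Delta_ky|.
$$

These intervals are locally computable and contain $x^\circ$. Suggesting $x^\circ$ therefore gives consistency $O(\kappa_m)$.

By Cauchy–Schwarz and (10), $\|\varrho\|\lesssim\sum_k\|\Delta_ky\|\lesssim\sqrt{c\cdot OPT}$. Every array $x$ within the intervals thus satisfies

$$
\|x-P_{r_K}^2y\|_H^2\lesssim c\|\varrho\|^2\lesssim c^2\,OPT.
$$

Together with (7), this proves robustness $O(c^2)$. ∎

## Appendix B: Proofs of the Lower Bounds

Arrays are again indexed by $[1,T]$. Let $d$ be an even integer with $6\le d\le\sqrt c/12$, and define

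$$
\phi_t=(1-|t-d|/d)^+,\qquad W=\{d/2,\dots,d-1\}.
$$

We regard $\phi$ as an array that is constant in space. For $t\in W$ we have $\phi_t\ge1/2$. For such $t$, the cone of $(v,t)$ contains only times before $d$ and agents in $v+B_{d-1}$.

**The base instance.** Let $y^0=H\phi$, so that its offline optimum is $\phi$. The array $\partial^\top\partial\phi$ equals $2/d$ at $t=d$, equals $-1/d$ at $t=2d$, and vanishes elsewhere. Hence $|y^0|\le2$, the targets vanish after time $2d$, and

$$
OPT(y^0)=V(5/d^2+2/d)\le3V/d.
$$

Let $a^0$ be the advice that witnesses $\kappa$-consistency on $y^0$, in whichever sense is under consideration. Let $x^0$ be the resulting actions. By (1), $\|x^0-\phi\|^2\le3\kappa V/d$.

**Slabs.** Place centers at $12dj\in\mathbb Z_N$ for $0\le j<\lfloor N/(12d)\rfloor$. Let $\delta(v)$ be the cyclic distance from the first coordinate of $v$ to the nearest center, and put $Z=\{v:\delta(v)\le d\}$. Then $|Z|\ge V/12$. For $t\in W$ and $v\in Z$:

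- all agents in the cone of $(v,t)$ have $\delta<2d$;
- all agents in the cone of $(v+5d\mathbf e_1,t)$ have $\delta>3d$.

Write $(z')_t^v=z_t^{v+5d\mathbf e_1}$, and let $\|\cdot\|_Z$ be the Euclidean norm on $W\times Z$. For any actions $z$ and any instance $y$,

$$
\|\phi\|_Z^2\ge\frac{Vd}{96},\qquad \|(x^0)'-\phi\|_Z^2\le\frac{3\kappa V}d,\qquad \|z'-z\|_Z^2\le\frac{25d^2}c\,cost(z,y). \tag{11}
$$

The last inequality follows from $\|z'-z\|\le5d\|\nabla z\|$.

### B.1 Proof of Theorem 3.3

Take $d\asymp c^{1/4}$. Define $\mu>0$ by $2c(\cosh\mu-1)=1$, so that $\mu^2\le1/c$. Fix a smooth even function $\chi$ that equals one on $[-2,2]$ and vanishes outside $(-3,3)$. Put

$$
F(\theta)=\chi(\theta/d)(\cosh(\mu\theta)-1),\qquad g^v=1+F(\delta(v)).
$$

Since $\mu d\le1$, the product rule gives $|F|\lesssim1$ and $|F''|\lesssim\mu^2$. Since $F$ is even and vanishes for $|\theta|\ge3d$,

$$
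(Lg)^v=2F(\delta(v))-F(\delta(v)+1)-F(\delta(v)-1).
$$

We obtain three properties:

- $g$ and $cLg$ are bounded by constants;
- where $\delta<2d$, we have $g=\cosh(\mu\delta)$ and $cLg=2c(1-\cosh\mu)g=-g$;
- where $\delta>3d$, we have $g=1$ and $Lg=0$.

Consider the instance

$$
y^1=H(\phi g)=\phi\,(g+cLg)+(\partial^\top\partial\phi)\,g,
$$

whose offline optimum is $\phi g$. Its targets are bounded and vanish after time $2d$. Comparison with the zero actions gives $OPT(y^1)\le\|y^1\|^2\lesssim Vd$.

Let $x^1$ be the policy's actions on $y^1$ with advice $\phi g$. The targets vanish where $t<d$ and $\delta<2d$, so Lemma 3.2 gives $x^1=0$ on $W\times Z$. Where $\delta>3d$, the targets and advice agree with those of the base run. Hence $(x^1)'=(x^0)'$ on $W\times Z$, and

$$
\|\phi\|_Z\le\|\phi-(x^0)'\|_Z+\|(x^1)'-x^1\|_Z.
$$

By (11), $Vd\lesssim\kappa V/d+\kappa Vd^3/c$. Since $d^2\asymp\sqrt c$, this gives $\kappa\gtrsim\sqrt c$.

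An expert with ratio $\rho$ is both $\rho$-robust and $\rho$-consistent, so the statement about experts follows. ∎

### B.2 Proof of Theorem 5.3(a)

Again take $d\asymp c^{1/4}$. Let $y^2$ equal $y^0$ where $\delta<2d$, and zero elsewhere. Then $OPT(y^2)\le\|y^2\|^2\le8Vd$.

Let $a^2$ witness consistency on $y^2$, and let $x^2$ be the resulting actions. Lemma 3.2 gives $(x^2)'=0$ on $W\times Z$. By (11),

$$
\|x^2\|_Z^2\le200\,\kappa Vd^3/c.
$$

Now run the policy on $y^0$, with advice $a^2$ where $\delta<2d$ and advice $a^0$ elsewhere. Call its actions $x$. Comparing cones shows that $x=x^2$ and $x'=(x^0)'$ on $W\times Z$. Robustness and (11) give $\|x'-x\|_Z^2\le75RVd/c$.

The triangle inequality yields

$$
\|\phi\|_Z\le\|\phi-(x^0)'\|_Z+\|x'-x\|_Z+\|x^2\|_Z.
$$

Squaring and dividing by $Vd$, we obtain

$$
1\lesssim\frac\kappa{d^2}+\frac Rc+\frac{\kappa d^2}c\lesssim\frac\kappa{\sqrt c}+\frac Rc.\qquad∎
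$$

### B.3 Proof of Theorem 5.3(b)

Take $d\asymp\sqrt{\kappa_m}$. Let $G=(I+cL)^{-1}$, and let $\nu_v$ be the uniform probability vector on $v+B_d$. Put $\gamma=\langle\nu_0,G\nu_0\rangle$. The constant Fourier mode gives $\gamma\ge1/V$, so $n=\lceil V\gamma\rceil\le2V\gamma$.

**The instance.** Choose $v_1,\dots,v_n$ independently and uniformly, and put $\nu=\frac1n\sum_i\nu_{v_i}$. Since $\mathbb E\nu_{v_i}=\mathbf 1/V$ and $G\mathbf 1=\mathbf 1$,

$$
\mathbb E\langle\nu,G\nu\rangle=\frac\gamma n+\frac{1-1/n}V\le\frac2V.
$$

Fix a choice with $\langle\nu,G\nu\rangle\le2/V$. Let $y$ be zero on $\bigcup_i(v_i+B_{2d})$ and equal to $\phi$ elsewhere. Then

$$
OPT(y)\le cost(\phi,y)\le\frac{2V}d+2dn(4d+1)^m\lesssim Vd\,(d^{-2}+\gamma d^m). \tag{12}
$$

**The policy's cost.** Let $x$ be the actions under advice that witnesses consistency on $y$, and put $z=\phi-x$. For $t\in W$, Lemma 3.2 makes $x_t$ vanish on the support of $\nu$. By Cauchy–Schwarz,

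$$
\frac14\le\langle\nu,z_t\rangle^2\le\langle\nu,G\nu\rangle\,\langle z_t,G^{-1}z_t\rangle\le\frac2V\big(\|z_t\|^2+c\|\nabla z_t\|^2\big).
$$

Sum over $W$, and use $\nabla z=-\nabla x$ and $\kappa\ge1$:

$$
\frac{Vd}{16}\le\|z\|^2+c\|\nabla x\|^2\le2\,cost(x,y)+2\,cost(\phi,y)\le4\kappa\,cost(\phi,y).
$$

Together with (12), this gives

$$
1\lesssim\kappa\,(d^{-2}+\gamma d^m). \tag{13}
$$

**Estimating $\gamma$.** We have $G=\int_0^\infty e^{-\theta}e^{-c\theta L}\,d\theta$. By Fourier expansion, every entry of $e^{-\tau L}$ is at most

$$
\Big(\frac1N\sum_{j=0}^{N-1}e^{-4\tau\sin^2(\pi j/N)}\Big)^m\lesssim N^{-m}+\tau^{-m/2}.
$$

Also, $\langle\nu_0,e^{-\tau L}\nu_0\rangle\le\|\nu_0\|^2\le d^{-m}$. Therefore

$$
\gamma\lesssim N^{-m}+\int_0^\infty e^{-\theta}\min\{d^{-m},(c\theta)^{-m/2}\}\,d\theta.
$$

Split the integral at $\theta=d^2/c$ and use $d\le\sqrt c\le N$. This gives

$$
\gamma d^m\lesssim\begin{cases}d/\sqrt c,&m=1,\\ d^2(\log c)/c,&m=2,\\ d^2/c,&m\ge3.\end{cases}
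$$

For $d^2\asymp\kappa_m$, each expression is $O(1/\kappa_m)$. Equation (13) now gives $\kappa\gtrsim\kappa_m$. ∎

## Appendix C: Proof of Theorem 6.1

Here $Q(z)=\epsilon\|z\|^2+s\|\nabla z\|^2$ and $H=(1+\epsilon)I+sL$. Identity (1) and Lemmas 3.2 and 4.1 remain valid.

**Part (a).** Projected actions satisfy $|x|\le|y|$ and $|x-y|\le|y|$. Their cost is therefore at most $(1+\epsilon+s\|L\|)\|y\|^2$. Dropping the spatial cost shows that $OPT\ge\|y\|^2/(1+b)$. This proves robustness.

For consistency, let $\psi_u=G\mathbf 1_u/G_{uu}$, where $\mathbf 1_u$ is the indicator of $u$. Then $\psi_u(u)=1$ and

$$
\|\psi_u\|^2+s\|\nabla\psi_u\|^2=1/G_{uu}\le C_s.
$$

With $\eta=y-x^*$, put

$$
\Psi_t^v=\Big(\sum_u(\eta_t^u)^2\psi_u(v)^2\Big)^{1/2}\ge|\eta_t^v|.
$$

The reverse triangle inequality gives $\|\Psi\|_H^2\le(1+\epsilon)C_s\|\eta\|^2$. By Lemma 4.1, there is advice $a$, entrywise between $0$ and $y$, such that

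$$
\|a-x^*\|_H^2\le(1+\epsilon)C_s\|\eta\|^2+Q(x^*)\le(1+\epsilon)C_s\,OPT.
$$

The last step uses $C_s\ge1$. Projection leaves $a$ unchanged, and (1) completes the proof.

**Part (b), consistency.** We use instances that vanish after the first step. Choose $v$ with $1/G_{vv}=C_s$. Since the graph has an edge, $G_{vv}<1$.

Take $y_1=\mathbf 1-\mathbf 1_v$. Lemma 3.2 gives $x_1^v=0$, so $z=\mathbf 1-x_1$ has $z^v=1$. By Cauchy–Schwarz, $\|z\|^2+s\|\nabla z\|^2\ge1/G_{vv}$. Whatever the advice, the policy pays at least

$$
\|z\|^2-1+s\|\nabla z\|^2\ge1/G_{vv}-1.
$$

As $\epsilon\to0$, the optimal cost tends to $\langle y_1,(I-G)y_1\rangle=1-G_{vv}$. The ratio is thus at least $C_s-o(1)$.

**Part (b), experts.** On a unit eigenvector of $L$ with eigenvalue $\theta$, the optimal cost of one step is $(\epsilon+s\theta)/(1+\epsilon+s\theta)$. Playing $x=y$ costs $\epsilon+s\theta$. This expert therefore has ratio $1+\epsilon+s\|L\|$.

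Conversely, consider an expert with ratio $\rho\le2+s\|L\|$. Its first action at $v$ is a function $\pi_v(y_1^v)$. The instance $y_1=\alpha\mathbf 1$ has optimal cost at most $\epsilon V\alpha^2$, so

$$
|\pi_v(\alpha)-\alpha|\le\sqrt{\rho\epsilon V}\,|\alpha|\qquad\text{for all } v,\alpha.
$$

Now let $y_1$ be a unit eigenvector with eigenvalue $\|L\|$. Then $\|x_1-y_1\|=o(1)$, so the expert pays at least $s\|L\|-o(1)$. The optimal cost tends to $s\|L\|/(1+s\|L\|)$. Hence $\rho\ge1+s\|L\|-o(1)$. ∎
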